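\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prox}{\mathsf{Prox}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\Fs}{\mathcal{F}^\ast}
\newcommand{\topic}[1]{\medskip\noindent\textbf{\textit{#1}}\ }
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Equivariant Plug-and-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-Play methods restore an image by alternating a gradient step on the
data with a denoising step. Their equivariant version (EPnP) applies a random
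transformation before each call to the denoiser. Renaud, Guez, Leclaire and
Papadakis bounded the mean squared gradient of the objective along this scheme,
when the regularization weight $\lambda$ is at least three times the smoothness
constant $L_f$ of the data term. We deduce their result, for every
$\lambda\ge L_f$, from one deterministic majorization-minimization inequality.
This inequality holds for arbitrary perturbations and needs neither weak
convexity nor an estimate of the residuals. It also gives their bound for
Stochastic denoising Plug-and-Play (SnoPnP).
\end{abstract}

\section{Introduction}

An image $x\in\R^d$ is often estimated from degraded measurements by solving
\begin{equation}\label{eq:problem}
  \argmin_{x\in\R^d} F(x):=f(x)+\lambda g(x),
\end{equation}
where $f$ measures the fit to the data, $g$ is a regularization and
$\lambda>0$. Proximal Gradient Descent (PGD) treats $f$ by a gradient step and
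$g$ by a proximal step.

\topic{Denoisers as proximal operators}
Plug-and-Play (PnP) methods~\cite{VBW} substitute a denoiser $D_\sigma$ for the
proximal step. If $I_d-D_\sigma$ is a contractive gradient field, then
$D_\sigma$ is the proximal operator of a possibly nonconvex
function~\cite{GN,HLP}, and PnP is again a PGD for a problem of the
form~\eqref{eq:problem}.

\topic{Equivariant and stochastic PnP}
The authors of~\cite{TMPT} exploit the symmetries of images by conjugating the
denoiser with a random isometry. Renaud, Guez, Leclaire and
Papadakis~\cite{RGLP} extend this scheme under the name EPnP, and view it as a
PGD whose $k$-th iterate $x_k$ carries an additive error $\zeta_k$. Their main
convergence result~\cite[Proposition~7]{RGLP} bounds the mean squared gradient
of the objective at the points $x_k-\zeta_k$. Its proof first controls the
residuals $\E\|x_{k+1}-x_k\|^2$, using weak convexity and the centering of
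$\zeta_k$ to handle several cross terms, and then passes from residuals to
gradients. A separate argument treats SnoPnP~\cite[Proposition~8]{RGLP}, a
variant of which is studied with vanishing noise in~\cite{Hur}.

\topic{Inexact proximal steps}
Errors in the proximal step are analysed in~\cite{SLB} for convex problems and
in~\cite{GWHH} for nonconvex ones. The shortest earlier route that we know to
the EPnP bound goes through the work of Xu, Li and Tang on mismatched
denoisers~\cite{XLT1,XLT2}. Their deterministic
estimate~\cite[Theorem~3.1]{XLT2} combines three lemmas. The first converts the
error into a suboptimality for the proximal subproblem, the second controls the
residuals, and the third gives an approximate optimality condition. The first
and the third rely on the Lipschitz continuity of $\nabla g$.

\topic{Majorization-minimization}
None of these steps is needed if one regards $u_{k+1}=x_{k+1}-\zeta_{k+1}$ as
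the \emph{exact} minimizer of the usual majorant of $F$ built at $x_k$, and
compares it with $u_k$. The gap between the majorant and $F$ then controls the
gradient at $u_{k+1}$, and is controlled by the noise at $u_k$. The tools are
classical. Both properties of the gap come from Mairal's analysis of unperturbed
majorization-minimization~\cite[Lemma~2.1 and proof of Proposition~2.1]{Mai}.
Reading an error on one output as an error on the next input is familiar in
perturbation resilience~\cite[Section~8.1]{CR}, and comparing a step taken from
a displaced point with the previous iterate is standard for inertial
methods~\cite{BT}. Our contribution is to observe that together they reduce the
analysis of EPnP to the single chain~\eqref{eq:chain} below.

\topic{Contributions and outline}
Section~\ref{sec:back} collects standard facts. In Section~\ref{sec:epnp}, we
prove \cite[Proposition~7]{RGLP} with explicit constants, and with
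$\lambda\ge L_f$ in place of $\lambda\ge3L_f$. In Section~\ref{sec:sno}, we
obtain \cite[Proposition~8]{RGLP} from the same inequality. No result
of~\cite{RGLP} is used. We do not consider the results on Regularization by
Denoising that~\cite{RGLP} recalls from earlier work.

\section{Background}\label{sec:back}

A function $\varphi:\R^d\to\R$ is \emph{$L$-smooth} if it is differentiable and
$\nabla\varphi$ is $L$-Lipschitz. Integration along a segment then gives, for
all $u,v\in\R^d$,
\begin{equation}\label{eq:taylor}
  |\varphi(v)-\varphi(u)-\langle\nabla\varphi(u),v-u\rangle|
  \le\frac L2\|v-u\|^2 .
\end{equation}
If moreover $\varphi\ge0$ on $\R^d$ and $L>0$, the choice
$v=u-\frac1L\nabla\varphi(u)$ yields
\begin{equation}\label{eq:self}
  \|\nabla\varphi(u)\|^2\le2L\,\varphi(u).
\end{equation}

For a proper function $g$, we write
$\Prox_g(y)=\argmin_{v}\,g(v)+\frac12\|v-y\|^2$.

\begin{proposition}[\cite{GN,HLP}]\label{prop:prox}
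Let $h:\R^d\to\R$ be $L_h$-smooth with $L_h<1$. Then $I_d-\nabla h=\Prox_g$ for
a function $g$ that is unique up to an additive constant. This function is
finite and $\frac{L_h}{1-L_h}$-smooth on $\R^d$.
\end{proposition}

This known fact defines the objective functions below. Its short proof is
included in Appendix~\ref{app:prox}. When $f$ is $L_f$-smooth, we set
\[
  K=\lambda+L_f,\qquad M=\frac{\lambda}{1-L_h}.
\]
If $\lambda\ge L_f$ and $g$ is given by Proposition~\ref{prop:prox}, then
$f+\lambda g$ is $M$-smooth, because $L_f+\frac{\lambda L_h}{1-L_h}\le M$.

\section{Equivariant Plug-and-Play}\label{sec:epnp}

We describe the setting of~\cite{RGLP} in Section~\ref{ssec:setting} and prove
the convergence result in Section~\ref{ssec:conv}.
Assumptions~\ref{ass:den}, \ref{ass:transf} and~\ref{ass:f} below are
Assumptions~7, 8 and~9 of~\cite{RGLP}, except that we do not require $h_\sigma$
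to be $\mathcal C^2$.

\subsection{EPnP as a perturbed PGD}\label{ssec:setting}

Let $\pi$ be a probability law on differentiable transformations $G$ of $\R^d$,
and let $J_G$ denote the Jacobian of $G$. EPnP is Algorithm~\ref{alg:epnp}.

\begin{algorithm}[ht]
\caption{EPnP~\cite{RGLP}}\label{alg:epnp}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $x_0\in\R^d$, $\sigma>0$, $\lambda>0$
\FOR{$k=0,1,\dots$}
  \STATE Draw $G\sim\pi$, independently of the past
  \STATE $y_k=x_k-\frac1\lambda\nabla f(x_k)$
  \STATE $x_{k+1}=J_G^T(y_k)\,D_\sigma(G(y_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:den}
$D_\sigma=I_d-\nabla h_\sigma$, where $h_\sigma$ is $L_h$-smooth and $L_h<1$.
\end{assumption}

\begin{assumption}\label{ass:transf}
\textbf{(a)} $G(x)=Ax+C$, with a random orthogonal matrix $A$ and a random
vector $C$, and $\E[A^TG(x)]=x$ for all $x\in\R^d$.

\noindent
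\textbf{(b)} For some $\mu\ge0$, $\E\|G(x)-\E G(x)\|^2\le\mu^2$ for all
$x\in\R^d$.
\end{assumption}

Under these assumptions, the update reads
\begin{equation}\label{eq:update}
  x_{k+1}=y_k+A^TC-A^T\nabla h_\sigma(Ay_k+C).
\end{equation}
The recursion analysed in~\cite[equations~(34)--(35)]{RGLP} omits the centered
term $A^TC$. Everything below holds both with and without this term.

The function $\tilde h_\sigma=\E[h_\sigma\circ G]$ is finite, since $C=G(0)$ is
square integrable and $h_\sigma$ grows at most quadratically. By dominated
convergence, its gradient is $\E[A^T\nabla h_\sigma\circ G]$, which is
$L_h$-Lipschitz. Proposition~\ref{prop:prox} therefore defines a regularization
$\tilde g_\sigma$ associated with the equivariant denoiser:
\[
  \tilde D_\sigma:=\E[A^TD_\sigma\circ G]=I_d-\nabla\tilde h_\sigma
  =\Prox_{\tilde g_\sigma}.
\]
Put $\zeta_0=0$ and $\zeta_{k+1}=x_{k+1}-\tilde D_\sigma(y_k)$. Then EPnP is the
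case $g=\tilde g_\sigma$ of the perturbed PGD
\begin{equation}\label{eq:ppgd}
  x_{k+1}-\zeta_{k+1}\in\Prox_g(y_k),\qquad
  y_k=x_k-\frac1\lambda\nabla f(x_k),\qquad\zeta_0=0,
\end{equation}
and its objective is $\tF=f+\lambda\tilde g_\sigma$.

Let us bound the size of $\zeta_k$. Assumption~\ref{ass:transf}(b), applied at
$x$ and at $0$, gives $\E\|(A-\E A)x\|^2\le4\mu^2$ for every $x$. By
homogeneity, $A$ is almost surely constant. Assumption~\ref{ass:transf} at $x=0$
now gives $\E C=0$ and $\E\|C\|^2\le\mu^2$. Given $y_k$, the right-hand side
of~\eqref{eq:update} is a $(1+L_h)$-Lipschitz function $\Phi$ of $C$, with mean
$\tilde D_\sigma(y_k)$. Its variance is at most $\E\|\Phi(C)-\Phi(0)\|^2$, so
that
\begin{equation}\label{eq:var}
  \E\|\zeta_k\|^2\le(1+L_h)^2\mu^2\qquad\text{for all }k\ge0.
\end{equation}
Without the term $A^TC$, the factor $1+L_h$ can be replaced by $L_h$.

\subsection{Convergence analysis}\label{ssec:conv}

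\begin{assumption}\label{ass:f}
\textbf{(a)} $f$ is $L_f$-smooth.
\textbf{(b)} $\tF\ge\Fs$ on $\R^d$, for some $\Fs\in\R$.
\end{assumption}

The analysis rests on one deterministic lemma, in which the $\zeta_k$ are
arbitrary vectors.

\begin{lemma}\label{lem:key}
Let $f$ be $L_f$-smooth, let $g$ be differentiable, and suppose that
$\lambda\ge L_f$ and $F=f+\lambda g\ge F^\ast$. Any sequences
satisfying~\eqref{eq:ppgd} obey, for all $N\ge1$,
\begin{equation}\label{eq:key}
  \sum_{k=1}^{N}\|\nabla F(x_k-\zeta_k)\|^2
  \le2K\,(F(x_0)-F^\ast)+K^2\sum_{k=0}^{N-1}\|\zeta_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $u_k=x_k-\zeta_k$ and consider the majorization gap
\[
  R_k(v)=f(x_k)+\langle\nabla f(x_k),v-x_k\rangle
  +\frac\lambda2\|v-x_k\|^2-f(v).
\]
It is $K$-smooth, and $0\le R_k(v)\le\frac K2\|v-x_k\|^2$ by~\eqref{eq:taylor}.
Up to an additive constant, $F+R_k$ equals
$\lambda\big(g+\frac12\|\cdot-y_k\|^2\big)$, so it is minimal at $u_{k+1}$. In
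particular, $\nabla F(u_{k+1})=-\nabla R_k(u_{k+1})$. We apply~\eqref{eq:self}
to $R_k$, and then compare the values of $F+R_k$ at $u_{k+1}$ and $u_k$:
\begin{equation}\label{eq:chain}
  \frac{1}{2K}\|\nabla F(u_{k+1})\|^2\;\le\;R_k(u_{k+1})
  \;\le\;F(u_k)-F(u_{k+1})+R_k(u_k).
\end{equation}
Since $R_k(u_k)\le\frac K2\|\zeta_k\|^2$ and $u_0=x_0$, summing over
$0\le k<N$ gives~\eqref{eq:key}.
\end{proof}

The main result follows by taking expectations.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{ass:den}--\ref{ass:f}, for $\lambda\ge L_f$ and $N\ge1$,
the iterates of EPnP satisfy
\begin{equation}\label{eq:main}
  \frac1N\sum_{k=0}^{N-1}\E\|\nabla\tF(x_k-\zeta_k)\|^2
  \le D_1\,\frac{\tF(x_0)-\Fs}{N}+D_2\,\mu^2,
\end{equation}
with $D_1=2(K+M)$ and $D_2=K^2(1+L_h)^2$.
\end{proposition}

The constants are positive and depend only on $\lambda$, $L_f$ and $L_h$, not on
$\sigma$. Restricting to $\lambda\ge3L_f$ gives \cite[Proposition~7]{RGLP}.

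\begin{proof}
The function $\tF-\Fs$ is nonnegative and $M$-smooth, so the term $k=0$ is at
most $2M(\tF(x_0)-\Fs)$ by~\eqref{eq:self}. By Lemma~\ref{lem:key}
and~\eqref{eq:var}, the other terms sum to at most
$2K(\tF(x_0)-\Fs)+ND_2\mu^2$.
\end{proof}

The following remarks concern the scope of the result. They are not used in any
proof.

\begin{remark}[Regularity of the regularization]
The Lipschitz constant of $\nabla\tilde g_\sigma$ enters only through the term
$k=0$. For the average over $1\le k\le N$, one can take $D_1=4\lambda$ and
$D_2=16\lambda^2$, whatever $L_h<1$. For the term $k=0$ this dependence is
unavoidable: the case $f=0$, $h_\sigma=\frac{L_h}{2}\|\cdot\|^2$, $G=I_d$,
$N=1$ forces $D_1\ge2L_hM$. Lemma~\ref{lem:key} even holds for any proper $g$
that is finite at $x_0$, provided $\nabla F(u_{k+1})$ is replaced by
$-\nabla R_k(u_{k+1})$. By minimality, this vector is a Fr\'echet subgradient of
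$F$ at $u_{k+1}$.
\end{remark}

\begin{remark}[Residuals]
The residual estimate of~\cite[Lemma~1]{RGLP} is now a by-product. Indeed,
$R_k(u_{k+1})\ge\frac{\lambda-L_f}{2}\|x_{k+1}-x_k-\zeta_{k+1}\|^2$
by~\eqref{eq:taylor}. For $\lambda>L_f$, summing the second inequality
of~\eqref{eq:chain} and using~\eqref{eq:var} gives
\[
  \frac1N\sum_{k=0}^{N-1}\E\|x_{k+1}-x_k\|^2
  \le\frac{4}{\lambda-L_f}
  \left(\frac{\tF(x_0)-\Fs}{N}+\lambda(1+L_h)^2\mu^2\right).
\]
\end{remark}

\begin{remark}[Flips and rotations]
We saw that Assumption~\ref{ass:transf}(b) makes $A$ constant. It thus excludes
random flips and rotations, although~\cite{RGLP} lists them among the examples
covered. Lemma~\ref{lem:key} still applies to them whenever $\E\|\zeta_k\|^2$
can be bounded. For instance, let $C=0$ and suppose that
$\|D_\sigma(y)-y\|\le\kappa$ for all $y$, as for the bounded denoisers
of~\cite{CWE}. Then $\E\|\zeta_{k+1}\|^2\le\E\|x_{k+1}-y_k\|^2\le\kappa^2$,
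and~\eqref{eq:main} holds with $K^2\kappa^2$ in place of $D_2\mu^2$.

Some hypothesis of this kind is needed. Take $d=2$, $f=0$,
$D_\sigma=\mathrm{diag}(\frac75,\frac25)$, and let $G$ be the identity or the
exchange of coordinates with equal probabilities. Then $L_h=\frac35$,
$\tilde D_\sigma=\frac9{10}I_2$ and $\tF=\frac{\lambda}{18}\|\cdot\|^2$. We get
$\nabla\tF(x_{k+1}-\zeta_{k+1})=\frac{\lambda}{10}x_k$ and
$\E\|x_k\|^2=(\frac{53}{50})^k\|x_0\|^2$. For $x_0\ne0$, the left-hand side
of~\eqref{eq:main} is therefore unbounded in $N$.
\end{remark}

\section{Stochastic denoising Plug-and-Play}\label{sec:sno}

The SnoPnP algorithm of~\cite{RGLP} adds Gaussian noise before denoising:
\[
  x_{k+1}=D_\sigma(y_k+\sigma z_{k+1}),\qquad
  y_k=x_k-\frac1\lambda\nabla f(x_k),\qquad z_{k+1}\sim\mathcal N(0,I_d).
\]
Here the objective is $F=f+\lambda g_\sigma$, where $D_\sigma=\Prox_{g_\sigma}$,
and the gradient is evaluated at the iterates themselves. Because
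Lemma~\ref{lem:key} allows biased perturbations, no second analysis is required.

\begin{proposition}\label{prop:sno}
Under Assumptions~\ref{ass:den} and~\ref{ass:f}(a), if $F\ge F^\ast$ and
$\lambda\ge L_f$, the iterates of SnoPnP satisfy, for all $N\ge1$,
\[
  \frac1N\sum_{k=0}^{N-1}\E\|\nabla F(x_k)\|^2
  \le B_1\,\frac{F(x_0)-F^\ast}{N}+B_2\,\sigma^2,
\]
with $B_1=4(K+M)$ and $B_2=2d\,(1+L_h)^2(K^2+M^2)$.
\end{proposition}

This is \cite[Proposition~8]{RGLP}. The smoothness of $g_\sigma$, which is an
additional hypothesis there, is automatic by Proposition~\ref{prop:prox}.

\begin{proof}
Relation~\eqref{eq:ppgd} holds with $g=g_\sigma$ and
$\zeta_{k+1}=D_\sigma(y_k+\sigma z_{k+1})-D_\sigma(y_k)$. As $F$ is $M$-smooth,
$\|\nabla F(x_k)\|^2\le2\|\nabla F(x_k-\zeta_k)\|^2+2M^2\|\zeta_k\|^2$.
Using~\eqref{eq:self} for $k=0$ and Lemma~\ref{lem:key} for $k\ge1$, we obtain
\[
  \sum_{k=0}^{N-1}\|\nabla F(x_k)\|^2
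  \le4(K+M)(F(x_0)-F^\ast)+2(K^2+M^2)\sum_{k=0}^{N-1}\|\zeta_k\|^2 .
\]
Finally, $D_\sigma$ is $(1+L_h)$-Lipschitz, so
$\E\|\zeta_k\|^2\le(1+L_h)^2d\,\sigma^2$.
\end{proof}

\section{Conclusion}

The gradient bounds of~\cite{RGLP} for EPnP and SnoPnP both follow from
inequality~\eqref{eq:chain}, under the common condition $\lambda\ge L_f$. This
inequality holds along every trajectory. Randomness enters only through the
second moment of the perturbation.

\appendix

\section{Proof of Proposition~\ref{prop:prox}}\label{app:prox}

We follow the classical conjugacy argument, see~\cite{GN}. Let $D=I_d-\nabla h$.
The function $\psi=\frac12\|\cdot\|^2-h$ is $(1-L_h)$-strongly convex and
$\nabla\psi=D$. Hence $D$ is a bijection of $\R^d$, and $D^{-1}$ is
$\frac1{1-L_h}$-Lipschitz.

For a proper function $g$, put $\phi=g+\frac12\|\cdot\|^2$. Then
$D(y)\in\Prox_g(y)$ for all $y$ if and only if
\begin{equation}\label{eq:subgrad}
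  \phi(v)\ge\phi(u)+\langle D^{-1}(u),v-u\rangle
  \qquad\text{for all }u,v\in\R^d.
\end{equation}
The conjugate $\phi(u)=\max_y\,\langle u,y\rangle-\psi(y)$
satisfies~\eqref{eq:subgrad}, because the maximum is attained at $y=D^{-1}(u)$.

Any proper $\phi$ satisfying~\eqref{eq:subgrad} is finite everywhere. Using
also~\eqref{eq:subgrad} with $u$ and $v$ exchanged, we get
\[
  0\le\phi(v)-\phi(u)-\langle D^{-1}(u),v-u\rangle
  \le\langle D^{-1}(v)-D^{-1}(u),v-u\rangle\le\frac{\|v-u\|^2}{1-L_h}.
\]
Thus $\phi$ is differentiable with $\nabla\phi=D^{-1}$, which determines $g$ up
to a constant. Moreover, $D(y)$ is the only critical point of
$\phi-\langle y,\cdot\rangle$, so $\Prox_g(y)=\{D(y)\}$. Finally,
$\nabla g=D^{-1}-I_d=\nabla h\circ D^{-1}$ is $\frac{L_h}{1-L_h}$-Lipschitz.
\qed

\end{document}
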